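# THE VALUE GAP AND THE CHVÁTAL RANK OF AN INTEGER PROGRAM

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a rational polyhedron of dimension $d\ge1$ with no integer point has Chvátal rank $O(d^2\log^{10}2d)$. Earlier bounds were exponential, and the exponent 2 cannot be lowered. For a feasible pure-integer program over such a $d$-dimensional rational polyhedron, with an integer objective and a finite gap $\Gamma$ to its linear relaxation, $(2+\epsilon)\Gamma+O(\epsilon^{-1}d^2\log^{11}2d)$ rounds of Chvátal–Gomory cuts give the optimal value, for any $0<\epsilon\le1$. The factor 2 is best possible. It follows that the value function of a pure-integer program with integer data has a subadditive formula whose rounding depth obeys the same bound, with $\Gamma$ the largest gap. It also follows that the Chvátal rank of an integer matrix is polynomial in its number of columns and its largest subdeterminant.

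**Key words:**

1) Integer programming
2) Cutting-planes
3) Chvátal rank
4) Subadditivity
5) Geometry of numbers

---

This paper concerns the number of nested roundings needed to pass from the linear relaxation of the pure-integer program

$$\text{(IP)}\qquad \begin{array}{rl}\min & cx\\ \text{subject to} & Ax=b\\ & x\ge0\text{ and integer}\end{array}$$

in variables $x=(x_1,\dots,x_n)$ to its optimal value $G(b)$. Let $L(b)$ be the value of the relaxation. Blair and Jeroslow [3, Corollary 1.3] proved that

$$\delta=\sup\{G(b)-L(b)\mid b\text{ feasible}\}<+\infty. \tag{1}$$

They used $\delta$ to bound the length of a value iteration on subadditive functions [3, Theorem 2.8]. That bound requires strictly positive nonbasic reduced costs, and it covers right-hand sides that share one dual optimum. They later showed [4] that $G$ can be built from linear functions by non-negative combinations, rounding up, and maxima.

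The depth of these roundings is controlled by the Chvátal closure [6]. For a rational polyhedron $P\subseteq R^n$, this is

$$P'=\{x\in P\mid \pi x\ge\lceil\min\nolimits_{y\in P}\pi y\rceil\text{ for all }\pi\in Z^n\text{ with a finite minimum}\}.$$

It is again a rational polyhedron [22, Chapter 23]. Put $P^{(0)}=P$ and $P^{(k+1)}=(P^{(k)})'$, and call each step a *round*. The *rank* of $P$ is the number of rounds needed to reach its integer hull.

Let $t(d)$ be the largest rank of a rational polyhedron of dimension at most $d$ with no integer point. To our knowledge, the best earlier upper bounds have the form $d^{O(d)}$ and go back to Cook, Coullard and Turán [8]. Chvátal, Cook and Hartmann [7] showed that $t(d)\ge d$. For a feasible program, the standard argument spends up to $t(d)+1$ rounds on each unit of the gap (see [7], [22]). Cook, Gerards, Schrijver and Tardos [9] bounded the rank uniformly in the right-hand side by $f(n)\Delta^{n+1}$, where $\Delta$ bounds the subdeterminants and $f$ is superexponential.

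Polynomial bounds are known inside the unit cube [5], [11], where the rank can be quadratic [21]. Bhardwaj and Narayanan [2] recently bounded the split rank by a polynomial in the input length. Split cuts are stronger, so that result does not bound the Chvátal rank.

We show that $t(d)=d^{2+o(1)}$ (Theorems 2.5 and 3.1). For integer objectives, the effects of the gap and of the dimension add: two rounds per unit of gap suffice asymptotically, with a nearly quadratic overhead that is independent of the data (Theorem 2.6). This gives a subadditive iteration that reaches $G$ for all feasible $b$ at once, with no nondegeneracy hypothesis (Theorem 4.1). It also replaces the bound of [9] by $n^3\Delta$, up to logarithmic factors (Theorem 4.2). All these results bound the number of rounds, not the number of cuts.

The idea is as follows. Let $\pi,e$ be integer vectors with $\pi x$ an integer and $ex$ not an integer. The fractional parts of $(\pi+e)x$ and $(\pi-e)x$ sum to one, so with a random sign a round gains $1/2$ on average. In $T$ rounds the gains add up to $T/2$, while the random perturbations cost only a multiple of $\sqrt T$. To make that multiple independent of the data, we take $e$ from flat directions of successive slices of the polyhedron.

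We make the standing assumption

(SA) all polyhedra are rational, $A,b,c$ are integer, and $G(0)=0$.

The integer $d\ge1$ is an upper bound on the dimension of the polyhedron under discussion. Logarithms have base 2, and $\operatorname{frac}(t)=t-\lfloor t\rfloor$. The letter $C$ denotes absolute constants, and $\Pi_V$ is orthogonal projection onto $V$. The dual of a lattice $\Lambda$ is $\Lambda^*$. All Gaussian vectors have mean zero.

## Section 1: Rounding Vectors and Flat Subspaces

Let $M$ be a lattice spanning a space $V\ne\{0\}$. We say that a Gaussian vector $g$ with support $V$ *rounds* $M$ if the following hold for every convex Lipschitz function $f$ on $V$:

(R1) Every coset $a+M$ contains a vector $e$ with $f(e)\le \mathbb E f(g)$.

(R2) For every proper subgroup $M'$ of $M$, some $e\in M\setminus M'$ satisfies $f(e)+f(-e)\le2\,\mathbb E f(g)$.

The hypothesis of our first lemma is the smoothing condition of [14]. Related estimates of covering radii appear in [10] and [12].

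**Lemma 1.1:** Suppose that a Gaussian vector $g$ has a density $q$ on $V$ with

$$\theta(x):=\det(M)\sum_{v\in M}q(x+v)\ge\tfrac12\qquad\text{for all }x\in V. \tag{2}$$

Then $16g$ rounds $M$.

**Proof:** Put $f_0(x)=\frac12(f(x)+f(-x))-f(0)$. This function is even, convex and non-negative, and $f_0(2x)\ge2f_0(x)$. For a symmetric random vector $X$ we have $\mathbb Ef(X)=f(0)+\mathbb Ef_0(X)$.

The function $q/\theta$ is an even probability density bounded by $2q$. A vector $u$ with this density is uniform modulo $M$, and so is $u+a$. We can therefore couple $u$ with a vector $u'$ of the same density so that $u'-u\in a+M$ always. By convexity,

$$\mathbb Ef(u'-u)\le\tfrac12\mathbb Ef(2u')+\tfrac12\mathbb Ef(-2u)\le f(0)+2\,\mathbb Ef_0(2g)\le\mathbb Ef(4g).$$

Thus (R1) holds for $4g$, and hence for $16g$.

For (R2), put $\beta=\mathbb Ef_0(16g)$. If $\beta=0$, then $f_0=0$ and any $e\in M\setminus M'$ will do. Otherwise let $O=\{x\mid f_0(2x)<\beta\}$, an open, convex, symmetric set. Apply (R1) for $4g$ to the function $f_0(2x)$. Since $\mathbb Ef_0(8g)\le\beta/2$, we get $O+M=V$.

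As $V$ is connected, the open sets $O+M'$ and $O+(M\setminus M')$ meet. Hence some $e\in M\setminus M'$ lies in $O-O=2O$, which means that $f_0(e)<\beta$.

Q.E.D.

We need four published results. Call $U\ne\{0\}$ a *dual subspace* for a lattice $\Lambda$ if it is spanned by vectors of $\Lambda^*$. Then $\Pi_U\Lambda$ is a lattice with dual $\Lambda^*\cap U$.

(F1) (Reis and Rothvoss [18].) If $Q\subseteq R^n$ is a convex body, $\Lambda$ is a full-rank lattice, and $\Lambda+Q\ne R^n$, then some dual subspace $U$ satisfies
$$\operatorname{vol}(\Pi_UQ)\le(C\log^32n)^{\dim U}\det(\Pi_U\Lambda).$$

(F2) (Rogers and Shephard [19], [20].) For a convex body $Q\subseteq R^n$ and a subspace $H$,
$$\operatorname{vol}(Q-Q)\le4^n\operatorname{vol}(Q),\qquad \operatorname{vol}(Q\cap H)\operatorname{vol}(\Pi_{H^\perp}Q)\le2^n\operatorname{vol}(Q).$$

(F3) (Figiel, Tomczak-Jaegermann and Pisier; see [15].) Every symmetric convex body in $R^n$ has an invertible linear image $B$ such that, for a standard Gaussian $g_0$,
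$$\mathbb E\|g_0\|_B\cdot\mathbb E\max_{y\in B}g_0y\le Cn\log2n.$$

(F4) (Regev and Stephens-Davidowitz [17].) If every sublattice of a lattice $\Lambda$ of rank $n$ has determinant at least one, and $t\ge10(\log n+2)$, then
$$\sum_{y\in\Lambda}e^{-\pi t^2|y|^2}\le3/2.$$

Write $w_Q(\xi)=\sup\{\xi(y-y')\mid y,y'\in Q\}$ for the width of $Q$ along $\xi$. The way (F3) and (F4) are combined below is modeled on [18].

**Lemma 1.2:** Let $\Lambda$ span $R^n$, $n\ge1$. Let $Q$ be a non-empty polyhedron, rational with respect to $\Lambda$, with $Q\cap\Lambda=\emptyset$. Then there are a dual subspace $V$ and a Gaussian vector $g$ that rounds $\Lambda^*\cap V$, with

$$\mathbb E\,w_Q(g)\le C_0\dim V\cdot\log^52n. \tag{3}$$

Here $C_0\ge1$ is an absolute constant. If $\dim Q<n$, the left side can be made zero.

**Proof:** If $\dim Q<n$, let $V$ be the line normal to a rational hyperplane containing $Q$. Any sufficiently wide Gaussian on $V$ satisfies (2), and Lemma 1.1 applies.

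Now let $\dim Q=n$. Project $Q$ and $\Lambda$ along the span of the recession cone of $Q$. The images are disjoint. Indeed, a fiber that meets $Q$ does so in a set containing a full-dimensional cone of that fiber, and if the fiber meets $\Lambda$, this cone contains a lattice point. So we may assume that $Q$ is a full-dimensional polytope.

Put $B=Q-Q$. Since $0\notin\Lambda+Q$, (F1) and (F2) give a dual subspace $U$ with

$$\operatorname{vol}(\Pi_UB)\le\rho^{\dim U}\det(\Pi_U\Lambda),\qquad \rho=C\log^32n .$$

Choose such a $U$ of least dimension $m$, and replace $B,\Lambda$ by their projections onto $U$.

Let $H\subseteq U$ be spanned by lattice vectors, with $k=\dim H\ge m/2$. The minimality of $m$ gives $\operatorname{vol}(\Pi_{H^\perp}B)\ge\rho^{m-k}\det(\Pi_{H^\perp}\Lambda)$, both sides being 1 if $k=m$. By (F2),

$$\frac{\operatorname{vol}(B\cap H)}{\det(\Lambda\cap H)}\le2^m\rho^k\le(4\rho)^k. \tag{4}$$

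Both (4) and the conclusion of the lemma are invariant under linear changes of coordinates. By (F3) and a scaling, we may assume that a standard Gaussian $g_0$ on $U$ satisfies

$$\mathbb E\|g_0\|_B=\frac1{8\rho},\qquad \mathbb E\max_{y\in B}g_0y\le C\rho\, m\log2m. \tag{5}$$

By Jensen's inequality, neither expectation increases when $g_0$ is projected onto a subspace. So $\Pi_Hg_0$ lies in $(B\cap H)/(4\rho)$ with probability at least $1/2$. Its density is less than $1/2$ everywhere, and hence $\operatorname{vol}(B\cap H)>(4\rho)^k$. By (4), every sublattice of rank at least $m/2$ has determinant greater than one.

Let $\Lambda_0$ be a sublattice of least determinant, where $\det\{0\}=1$. It is primitive and has rank less than $m/2$. Let $V$ be its orthogonal complement in $U$, so that $\dim V>m/2$. By the choice of $\Lambda_0$, all sublattices of $\Pi_V\Lambda$ have determinant at least one.

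Take $t=10(\log m+2)$, and let $g_1$ have density proportional to $e^{-\pi|x|^2/t^2}$ on $V$. For $M=\Lambda^*\cap V$, Poisson summation and (F4) give

$$\theta(x)=\sum_{y\in\Pi_V\Lambda}e^{-\pi t^2|y|^2}\cos(2\pi xy)\ge\tfrac12 .$$

So $g=16g_1$ rounds $M$. By (5), $\mathbb E\,w_Q(g)\le Ct\rho\,m\log2m$, which gives (3).

Q.E.D.

## Section 2: Value Gaps and Chvátal Closures

We use the closure through the following property:

$$\text{if }x\in P^{(k)},\ k\ge1,\ \pi\in Z^n,\text{ then }\pi y=\lfloor\pi x\rfloor\text{ for some }y\in P^{(k-1)}. \tag{6}$$

Indeed, the definition gives a point of $P^{(k-1)}$ with $\pi y\le\lfloor\pi x\rfloor$, and equality holds somewhere on the segment from that point to $x$.

Fix a non-empty polyhedron $K\subseteq R^n$ of dimension at most $d$ with no integer point. For a rational subspace $W$, say that $x$ is *integral on* $W$ if $\pi x\in Z$ for all $\pi\in Z^n\cap W$.

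A *chain* is a strictly increasing sequence $\{0\}=W_0\subset\dots\subset W_p$ of rational subspaces orthogonal to the recession cone of $K$. For each *level* $i=1,\dots,p$, put

$$V_i=W_i\cap W_{i-1}^\perp,\qquad M_i=\Pi_{V_i}(Z^n\cap W_i).$$

As part of the chain, each level carries a Gaussian vector $g_i$ that rounds $M_i$. The *cost* of level $i$ is $C_0\dim V_i\cdot\log^52d$ if $\dim W_{i-1}^\perp\le d$, and is zero otherwise. The total cost of any chain is thus at most

$$\ell=C_0\,d\log^52d. \tag{7}$$

For $y\in K$, $\xi\in W_i$ and $k\ge0$, define

$$\sigma_i(y,\xi)=\max\{\xi(y-y')\mid y'\in K\cap(y+W_{i-1}^\perp)\},$$

$$\phi_i(y,\xi,k)=\mathbb E\,\sigma_i(y,\xi+\sqrt k\,g_i).$$

Thus $\sigma_i$ is the slack at $y$ of the best inequality with normal $\xi$ for the slice through $y$. Both functions are finite and non-negative. They are convex and Lipschitz in $\xi$, and depend only on $\xi$ modulo $W_{i-1}$.

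Since the variances of independent Gaussians add, for $k\ge1$ we have

$$\mathbb E\,\phi_i(y,\xi+g_i,k-1)=\phi_i(y,\xi,k). \tag{8}$$

The term $\sqrt k\,g_i$ pays in advance for $k$ future perturbations. This device resembles the random playouts used in online learning [16]. Slicing along flat directions goes back to Lenstra [13].

**Lemma 2.1:** If $x\in K$ is integral on $W_p$, the chain can be extended by one level so that $\mathbb E\,\sigma_{p+1}(x,g_{p+1})$ is at most the cost of that level.

**Proof:** Put $H=W_p^\perp$. Since $x\notin Z^n$, we have $H\ne\{0\}$. A basis of $Z^n\cap W_p$ extends to a basis of $Z^n$, so $x+H$ contains an integer point $z$.

Apply Lemma 1.2 in $H$ to $Q=(K-z)\cap H$ and $\Lambda=Z^n\cap H$, whose dual is $\Pi_HZ^n$. Put $W_{p+1}=W_p+V$ and $g_{p+1}=g$. Then $W_{p+1}$ is rational and $M_{p+1}=\Lambda^*\cap V$. The polyhedra $Q$ and $K$ have the same recession cone, and $V$ is orthogonal to it because the left side of (3) is finite.

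Finally, $\sigma_{p+1}(x,g)\le w_Q(g)$. If $\dim H\le d$, use (3). Otherwise $\dim Q<\dim H$, and the width can be made zero.

Q.E.D.

An affine function $s$ is a *$k$-majorant at level $i$* if its gradient $\nabla s$ lies in $W_i$ and

$$s(y)\ge\phi_i(y,\nabla s,k)\qquad\text{for all }y\in K .$$

Such a function is non-negative on $K$. If $k\ge1$ it is also a $(k-1)$-majorant, by (8) and Jensen's inequality.

**Lemma 2.2:** For any $x\in K$, $\xi\in W_i$ and $k\ge0$, there is a $k$-majorant $s$ at level $i$ with $\nabla s\in\xi+W_{i-1}$ and $s(x)=\phi_i(x,\xi,k)$.

**Proof:** Write $\Pi=\Pi_{W_{i-1}}$. Since $\mathbb Eg_i=0$, we have $\phi_i(y,\xi,k)=\xi y+\psi(\Pi y)$, where

$$\psi(v)=\mathbb E\max\{-(\xi+\sqrt k\,g_i)y'\mid y'\in K,\ \Pi y'=v\}.$$

The value of this linear program is concave in $v\in\Pi K$. By Hoffman's bound it is also Lipschitz in $v$, with a constant proportional to the norm of the objective. So $\psi$ is concave and Lipschitz on $\Pi K$.

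Such a function extends to a finite concave function on $W_{i-1}$, and therefore has a supergradient $\mu\in W_{i-1}$ at $\Pi x$. Take $s(y)=\xi y+\psi(\Pi x)+\mu(y-x)$.

Q.E.D.

Fix $c\in Z^n$. A *$k$-potential* for a chain is an affine function

$$S(y)=cy+s_1(y)+\dots+s_p(y)$$

with an integer gradient, where each $s_i$ is a $k$-majorant at level $i$. Note that $S(y)\ge cy$ on $K$.

**Lemma 2.3:** Let $S$ be a $k$-potential, $k\ge1$, with gradient $\pi$. Let $x\in K$ satisfy $\pi x\in Z$. Then some extension of the chain, possibly trivial, has a $(k-1)$-potential $S'$ whose gradient $\pi'$ satisfies

$$S'(x)-\operatorname{frac}(\pi'x)\le S(x)-\tfrac12+\kappa\sqrt k, \tag{9}$$

where $\kappa$ is the cost of the added levels.

**Proof:** We modify the sum $cy+\sum s_i(y)$ in three steps.

*Extension.* As long as $x$ is integral on the last subspace of the chain, add a level by Lemma 2.1. Give it the $k$-majorant that Lemma 2.2 provides for $\xi=0$. This process stops because the dimension grows. It raises the sum at $x$ by at most $\kappa\sqrt k$.

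Let $j$ be the least index such that $x$ is not integral on $W_j$. If any level was added, then $j$ is the last level, and all added gradients lie in $W_{j-1}$. In every case, the gradient of the sum now lies in $\pi+W_{j-1}$.

*Perturbation.* For $e\in M_j$, let $\tilde e\in Z^n\cap W_j$ project onto $e$. The class of $\tilde ex$ modulo 1 depends only on $e$, because $x$ is integral on $W_{j-1}$. The vectors $e$ with $\tilde ex\in Z$ form a proper subgroup of $M_j$.

Apply (R2) to $f(e)=\phi_j(x,\nabla s_j+e,k-1)$. By (8), we obtain $e$ with $\tilde ex\notin Z$ and $f(e)+f(-e)\le2s_j(x)$. The fractional parts of $\tilde ex$ and $-\tilde ex$ sum to one. So, after a change of sign if necessary,

$$f(e)-\operatorname{frac}(\tilde ex)\le s_j(x)-\tfrac12 . \tag{10}$$

By Lemma 2.2, replace $s_j$ by a $(k-1)$-majorant with value $f(e)$ at $x$ and gradient in $\nabla s_j+e+W_{j-1}$. The gradient of the sum now lies in $\pi+\tilde e+W_{j-1}$.

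*Rounding.* Treat the levels $i=j-1,\dots,1$ in turn. Suppose that the gradient of the sum lies in

$$\pi+\tilde e+(Z^n\cap W_{j-1})+a\qquad\text{for some }a\in W_i. \tag{11}$$

By (R1) and (8), there is $e_i\in-\Pi_{V_i}a+M_i$ with

$$\phi_i(x,\nabla s_i+e_i,k-1)\le s_i(x).$$

Replace $s_i$ by the corresponding $(k-1)$-majorant from Lemma 2.2. The sum at $x$ does not increase. Since $a+e_i\in(Z^n\cap W_i)+W_{i-1}$, condition (11) now holds with $i-1$ in place of $i$.

The majorants above level $j$ are left unchanged. The final sum $S'$ has gradient $\pi'\in\pi+\tilde e+(Z^n\cap W_{j-1})$. This vector is integer, and $\operatorname{frac}(\pi'x)=\operatorname{frac}(\tilde ex)$. Now (9) follows from (10).

Q.E.D.

**Proposition 2.4:** Let $P$ have dimension at most $d$, let $c\in Z^n$, and let $\gamma$ be rational. Suppose that $K=\{x\in P\mid cx\le\gamma\}$ has no integer point. Let $x^0\in K\cap P^{(T)}$ satisfy $cx^0\in Z$. Assume that either $K=P$ or

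$$cx^0+\ell\sqrt T+\tfrac12\le\gamma. \tag{12}$$

Then some $x\in K$ satisfies $cx\le cx^0+\ell\sqrt T-T/2$.

**Proof:** For $k=T,T-1,\dots,0$ we construct a chain of total cost $\kappa_k$, a $k$-potential $S$, and a point $x\in K\cap P^{(k)}$, such that $(\nabla S)x\in Z$ and

$$S(x)\le cx^0+\kappa_k\sqrt T-(T-k)/2. \tag{13}$$

For $k=T$, take the chain with no levels, $S(y)=cy$ and $x=x^0$.

To pass from $k$ to $k-1$, take $S'$ and $\pi'$ from Lemma 2.3. By (6), some $y\in P^{(k-1)}$ has $\pi'y=\lfloor\pi'x\rfloor$. Then $S'(y)=S'(x)-\operatorname{frac}(\pi'x)$, so (9) gives (13) for $S'$ and $y$.

We must check that $y\in K$, which is clear if $K=P$. Otherwise (9), (12), (13) and the bound (7) on the cost give $S'(y)\le S'(x)<\gamma$. If $cy>\gamma$, the segment from $x$ to $y$ contains a point $y'\in K$ with $cy'=\gamma$. But then $\gamma=cy'\le S'(y')<\gamma$, which is impossible.

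For $k=0$, the result follows from (13), since $cx\le S(x)$ and $\kappa_0\le\ell$.

Q.E.D.

Levels are never removed in this proof, even when the point leaves the slice on which they were created. Each dimension is therefore paid for once. In the argument of [8], each new slice starts a new recursion.

**Theorem 2.5:** If a rational polyhedron $P$ of dimension at most $d$ has no integer point, then $P^{(T)}=\emptyset$ for all $T>4\ell^2$. Hence

$$t(d)\le Cd^2\log^{10}2d.$$

**Proof:** If $P^{(T)}\ne\emptyset$, Proposition 2.4 with $c=0$ and $\gamma=0$ gives $T/2\le\ell\sqrt T$.

Q.E.D.

The results (F1)–(F4) are needed only for the exponent. If $V$ in Lemma 1.2 is always taken to be a line of least lattice width, the same proof gives $t(d)=O(d^2\omega(d)^2)$, where $\omega(d)$ bounds the flatness constants in dimensions up to $d$.

**Theorem 2.6:** Let $P$ be a rational polyhedron of dimension at most $d$ that contains an integer point. Let $c\in Z^n$ be bounded below on $P$, and put

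$$z_k=\min\{cx\mid x\in P^{(k)}\},\qquad z_I=\min\{cx\mid x\in P\cap Z^n\},\qquad\Gamma=z_I-z_0 .$$

For $0<\epsilon\le1$, we have $z_N=z_I$ whenever

$$N\ge(2+\epsilon)\Gamma+C\epsilon^{-1}d^2\log^{11}2d. \tag{14}$$

**Proof:** We first establish a claim. Suppose that the current gap $z_I-z_k$ is at most $D$, and let $\lambda$ be a positive integer with $\lambda D\ge1$. Then

$$\text{after at most }2\lambda D+2\text{ further rounds, the gap is at most }3\ell\sqrt{D/\lambda}. \tag{15}$$

Replacing $P,c,D$ by $P^{(k)},\lambda c,\lambda D$, we may assume $k=0$, $\lambda=1$ and $D\ge1$. Put $T=\lceil2D\rceil$, and suppose that $z_{T+1}<z_I-1-\ell\sqrt T$.

By (6), some $x^0\in P^{(T)}$ has $cx^0=\lfloor z_{T+1}\rfloor$. Condition (12) holds with $\gamma=z_I-\frac12$. Proposition 2.4 then yields $x\in P$ with $cx<z_I-1-D<z_0$, a contradiction. Therefore $z_I-z_{T+1}\le1+\ell\sqrt T\le3\ell\sqrt D$, and (15) is proved.

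Now start with $D=\Gamma$. While $D\ge36\ell^2$, apply (15) with $\lambda=1$ and replace $D$ by $3\ell\sqrt D\le D/2$. The first application takes at most $2\Gamma+2$ rounds. Each later one takes at most $3D$ rounds, so together the later ones take at most $18\ell\sqrt\Gamma$.

The gap is now at most $36\ell^2$. Apply (15) with $\lambda=1,2,4,\dots$ and $D=36\ell^2/\lambda$. Each application halves $D$ and takes at most $72\ell^2+2$ rounds. After $O(\log2\ell)$ applications the gap is less than one. One more round closes it, since $c$ is integer.

The total is at most $2\Gamma+18\ell\sqrt\Gamma+C\ell^2\log2\ell$. As $18\ell\sqrt\Gamma\le\epsilon\Gamma+81\ell^2/\epsilon$, (14) follows from (7).

Q.E.D.

## Section 3: Lower Bounds on the Number of Rounds

Both terms of (14) are needed. For the first, a classical example suffices (see [6], [22, Chapter 23]).

**Example:** Let $P_h$ be the triangle with vertices $(0,0)$, $(1,0)$, $(\frac12,h)$, where $2h$ is a positive integer. We check that $(\frac12,h-\frac12)\in P_h'$.

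Consider the rounded maximum of an integer form $\alpha x_1+\beta x_2$ over $P_h$. If $\beta\le0$, the value of the form at our point is at most $\max\{0,\alpha\}$, which is attained at an integer vertex. If $\beta\ge1$, it is at least $\frac12$ below the value at the apex, and that value lies in $\frac12Z$. In both cases the point survives.

By induction, $(\frac12,h-\frac k2)\in P_h^{(k)}$ for $k\le2h$. For $c=(0,-1)$ we have $\Gamma=h$, and at least $2\Gamma$ rounds are needed. So the factor 2 in (14) cannot be lowered, even in the plane.

**Theorem 3.1:** For all large $n$, there is a rational polytope in $R^n$ with no integer point whose rank is at least $n^2/(C\log^4n)$.

**Proof:** We may use any lattice $\Lambda$ in place of $Z^n$, with cut normals taken from $M=\Lambda^*$.

Let $v$ be the volume of the unit ball in $R^{n-1}$, and put $w=v^{-2/(n-1)}=\Theta(n)$. By the Minkowski–Hlawka theorem, there is a lattice $M_0\subseteq R^{n-1}$ of determinant at most $v$ with no non-zero vector shorter than 1. Comparing volumes shows that $M_0^*$ has covering radius at least $w$. Put $M=M_0\oplus wZ$ and $\Lambda=M^*$. Some open ball of radius $w$, with center $z$ say, then misses $\Lambda$. Inside it choose a polytope $P$, rational with respect to $\Lambda$, that contains the concentric closed ball of radius $\sqrt3\,w/2$.

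Set

$$J=\lceil\log w\rceil+1,\qquad\eta=\frac1{4\sqrt J},\qquad r=4J^2,\qquad a=\frac w{8r},$$

so that $a\ge1$ for large $n$. For $x\ne z$, let $u=(x-z)/|x-z|$. Define the Euclidean norm $\|\pi\|_x=|T_u\pi|$, where $T_u=I-(1-1/a)uu^{\mathsf T}$. Call $x$ *safe* if $\pi x\in Z$ for all $\pi\in M$ with $\|\pi\|_x\le\eta$.

We claim that if $x$ is safe, $w/2\le|x-z|\le w$, and $\pi\in M$, then there is a safe $y$ with

$$\pi y\le\lfloor\pi x\rfloor,\qquad \big||y-z|^2-|x-z|^2\big|\le17r^2. \tag{16}$$

The vectors of $M$ with $\|\cdot\|_x\le2\eta$ span fewer than $J$ dimensions. For $J$ independent ones would generate a lattice whose ordinary determinant is at most $a(2\eta)^J<J^{-J/2}$. By Minkowski's theorem, it would contain a non-zero vector shorter than 1. Let $H$ be the span of these vectors together with $\pi$, and put $N=M\cap H$. Then $\dim H\le J$.

Using the norm $\|\cdot\|_x$, build a primitive sublattice $N_0$ of $N$, starting from $\{0\}$. As long as the quotient lattice $N/N_0$ has a non-zero vector of length at most $\eta/\sqrt J$, adjoin a lift of a shortest one. By size reduction, each lift can be chosen with norm at most $\eta$. Since $x$ is safe, it takes integer values on $N_0$.

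Consider the affine space of linear forms on $H$ that agree with $x$ on $N_0$. Those that take integer values on $N$ form a coset of $(N/N_0)^*$. By Banaszczyk's theorem [1], the length of a shortest non-zero vector of a lattice times the covering radius of its dual is at most half the rank. So this coset has covering radius at most $2J^2$ in the dual norm.

In that affine space, take a ball of radius $2J^2$ that contains $x|_H$ and on which the value at $\pi$ is at most $\pi x$. It contains a point of the coset. Extend the difference from $x|_H$ to $R^n$ without increasing its norm. We obtain $y=x+h$ with $|T_u^{-1}h|\le r$, such that $y$ takes integer values on $N$ and $\pi y\le\pi x$. (If $N_0=N$, take $h=0$.) Now $|h|\le r$ and $|hu|\le r/a$, and (16) follows.

To see that $y$ is safe, let $u'=(y-z)/|y-z|$. Then $|u-u'|\le4r/w$, so $T_u-T_{u'}$ has operator norm at most $8r/w=1/a$. Hence, for every $\xi$,

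$$\|\xi\|_x\le\|\xi\|_y+|\xi|/a\le2\|\xi\|_y .$$

Every $\xi\in M$ with $\|\xi\|_y\le\eta$ therefore lies in $N$. This proves the claim.

Let $X_k$ be the set of safe points with

$$\big||x-z|^2-w^2/2\big|\le w^2/4-17r^2k .$$

Then $X_0\subseteq P$, and (16) gives $X_k\subseteq P^{(k)}$ by induction. At the point $x=z+(0,\dots,0,w/\sqrt2)$, every non-zero $\pi\in M$ has $\|\pi\|_x\ge1$. So this point is safe, and it lies in $X_k$ for all $k\le w^2/(68r^2)$.

Q.E.D.

The same bound applies to feasible programs. With $P\subseteq R^n$ as in Theorem 3.1, minimize the last coordinate over the convex hull of $P\times\{0\}$ and $(0,\dots,0,1)$. The gap is 1, and the $k$-th closure contains $P^{(k)}\times\{0\}$. So the exponent of $d$ in (14) cannot be lowered. We have not determined the correct power of the logarithm.

## Section 4: Subadditive Duals and the Rank of a Matrix

We return to (IP). A *Chvátal function of depth* 0 is a rational linear function of $b$. One of depth at most $k+1$ is a non-negative rational combination of functions of depth at most $k$ and of their ceilings. A *Gomory function of depth at most $k$* is a maximum of finitely many Chvátal functions of depth at most $k$. All these functions are subadditive.

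Put $P_b=\{x\ge0\mid Ax=b\}$ and $d=\max\{1,\,n-\operatorname{rank}A\}$. For feasible $b$, define

$$F_k(b)=\min\{cx\mid x\in P_b^{(k)}\}.$$

Then $L=F_0\le F_1\le\dots\le G$. Part (1) of the next theorem is the known link between closures and formulas (see [4], [22, Chapter 23]). The depth bounds in parts (2) and (3) are new.

**Theorem 4.1:** Assume (SA), and let $0<\epsilon\le1$.

(1) On the feasible $b$, $F_k$ agrees with a Gomory function of depth at most $k$.

(2) $F_N(b)=G(b)$ for all feasible $b$ once
$$N\ge(2+\epsilon)\delta+C\epsilon^{-1}d^2\log^{11}2d.$$

(3) There is a Gomory function $F$ of depth at most $Cd^2\log^{10}2d$ such that $b$ is feasible exactly when $F(b)\le0$.

**Proof:** We show by induction that $P_b^{(k)}=\{x\mid D_kx\ge f_k(b)\}$ for all $b$. Here $D_k$ is an integer matrix independent of $b$, and $f_k$ is a vector of Chvátal functions of depth at most $k$. The case $k=0$ is clear.

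For a non-empty polyhedron, each cut can be derived from a multiplier $u\ge0$ supported on linearly independent rows. Split $u$ into its integer and fractional parts. It follows that the next closure is defined by the inequalities $uD_kx\ge\lceil uf_k(b)\rceil$, where $u$ is either a unit vector, or has independent support, entries in $[0,1)$, and $uD_k$ integer. There are finitely many such $u$, and they do not depend on $b$. The same system is inconsistent when $P_b^{(k)}$ is empty. This completes the induction.

By linear programming duality, $F_k(b)$ is the maximum of $uf_k(b)$ over the vertices of $\{u\ge0\mid uD_k=c\}$. This proves (1). Part (2) follows from Theorem 2.6, since every gap is at most $\delta$.

For (3), take $k=\lfloor4\ell^2\rfloor+1$. By Theorem 2.5, $b$ is feasible exactly when $P_b^{(k)}\ne\emptyset$. By Farkas' lemma, we may let $F(b)$ be the maximum of $uf_k(b)$ over a finite set of rational generators of the cone $\{u\ge0\mid uD_k=0\}$.

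Q.E.D.

Each $F_k$ is subadditive and is at most $c_j$ at the $j$-th column of $A$. The sequence therefore consists of feasible solutions of the subadditive dual, as does the iteration in [3, Theorem 2.8]. A step here is a full round of cuts, which is more expensive than a step there. In exchange, dual degeneracy is allowed, and one sequence serves every feasible $b$.

Our last result treats all objectives at once. It combines Theorem 2.6 with the scaling method of [5], [11] and with proximity, whose qualitative form is [3, Theorem 1.2]. Let $D$ be an integer matrix with $n$ columns whose subdeterminants are at most $\Delta\ge1$ in absolute value, and let $P=\{x\mid Dx\ge h\}$. We use two results of [9] (see also [22, Theorems 17.2 and 17.4]):

(F5) If $P$ has an integer point and $x^0$ minimizes a linear function over $P$, then some minimizer $z$ over $P\cap Z^n$ has $\|z-x^0\|_\infty\le n\Delta$.

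(F6) The integer hull of $P$ is defined by inequalities whose normals are integer vectors $c$ with $\|c\|_\infty\le n^{2n}\Delta^n$.

**Theorem 4.2:** For $D$ as above and every rational $h$, the rank of $\{x\mid Dx\ge h\}$ is at most

$$Cn^3\,(\Delta+\log^{11}2n)\log(2n\Delta).$$

**Proof:** At the cost of one round, we may assume that $h$ is integer. By Theorem 2.5, we may also assume that $P$ has an integer point. Fix a normal $c\ne0$ from (F6). It is bounded below on $P$, because $P$ and its integer hull have the same recession cone. It suffices to close the gap for $c$ within the stated number of rounds.

Let $x^0$ minimize $cx$ over $P$. Write $c=uD_I$ with $u\ge0$, where the rows indexed by $I$ are independent and tight at $x^0$. By Cramer's rule, $\|u\|_\infty\le n\Delta\|c\|_\infty<2^q$ for some integer $q=O(n\log2n\Delta)$.

Put $s(x)=D_Ix-h_I$, and for $v\ge0$ let

$$\zeta(v)=\min\{v\,s(z)\mid z\in P\cap Z^n\}.$$

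The point $x^0$ minimizes $v\,s(x)$ over $P$ for every such $v$. Adjoining the components of $s$ as integer variables gives a system with at most $2n$ variables and the same bound $\Delta$ on subdeterminants. By (F5), $\zeta(v)$ is attained at a point $z$ with $\|s(z)\|_1\le2n^2\Delta$.

Consider the sequence of vectors

$$0=\lfloor2^{-q}u\rfloor,\ \lfloor2^{-q+1}u\rfloor,\ \dots,\ \lfloor u\rfloor,\ u .$$

Consecutive members $v,v'$ satisfy $v'=\alpha v+e$, with $\alpha\in\{1,2\}$ and all entries of $e$ in $[0,1]$. Hence $\zeta(v')\le\alpha\zeta(v)+2n^2\Delta$.

Suppose that $v\,s(x)\ge\zeta(v)$ on $P^{(k)}$, as is true for $v=0$ and $k=0$. Then $v's(x)\ge\alpha\zeta(v)$ on $P^{(k)}$. So the integer objective $v'D_I$ has gap at most $2n^2\Delta$ there. By Theorem 2.6, a further $6n^2\Delta+Cn^2\log^{11}2n$ rounds close this gap. After $q+1$ such stages, the gap for $c=uD_I$ is closed.

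Q.E.D.

The triangle $P_h$ of Section 3 is defined by a matrix with $\Delta=4h$ and has rank at least $\Delta/2$. The dependence on $\Delta$ in Theorem 4.2 is therefore best possible, apart from the logarithm.
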